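# Stochastic Ellipsoid Methods with Multiple Trial Points

Claude

*Autonomous unpublished manuscript*

**Abstract:** A one-shot ellipsoid update with multiple cuts outperforms the classical update when suitable cuts happen to be available. This paper asks how much of this acceleration can be *forced* by testing the constraints at $q$ freely placed points instead of the center alone. As the dimension $n$ tends to infinity, and for every subexponential $q$, we determine the best worst-case decrease of the logarithmic volume per update up to a factor $1+o(1)$. The cost of computing the new ellipsoid is not counted. With $n^k$ points, the speed-up over one central cut tends to $1$ for $k\le2$ and to $(1+\sqrt{k-2})^2$ for $k>2$. We also show that $r\le n^\omega$ adaptive rounds, with $\omega<1$ fixed and at most $n^2/r$ points per round, are asymptotically worth only $r$ central cuts.

**Keywords:** Ellipsoid method; Multiple cuts; Parallel queries; Minimum volume ellipsoid; Probabilistic robustness.

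## 1. INTRODUCTION

Many robust design problems ask for a point satisfying convex constraints at every value of an uncertain parameter. The stochastic ellipsoid method (Kanev, De Schutter, and Verhaegen, 2003; Oishi, 2007) samples the parameter, tests the center of an ellipsoid, and cuts the ellipsoid if the test fails. Its complexity is governed by the decrease of the logarithmic volume in one update, which we call the *gain*. In dimension $n$, a central cut gains about $1/(2n)$.

Wada and Fujisaki (2008) gave a one-shot update that gains more than $p/(2n)$ from $p<n$ central cuts. It requires the subgradients to have pairwise nonpositive inner products in the metric of the ellipsoid. The user cannot control whether such cuts occur, since only one constraint may be violated at the center. The user does control where the constraints are tested, and one sample can be tested at many points in parallel. How many trial points are needed to *guarantee* the gain of $p$ cuts?

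In this paper, we answer this question for large $n$. Let $W(n,q)$ be the largest gain that $q$ simultaneous trial points guarantee against worst-case cuts, when any enclosing ellipsoid may be used. We prove that, for $q\ge2$ and $\ln q=o(n)$,

$$
W(n,q)=\frac{1+o(1)}{2n}\left(1+\sqrt{\frac{\ln^+(q/n^2)}{\ln(n/\ln q)}}\right)^2, \tag{1}
$$

where $\ln^+x=\max\{\ln x,0\}$. Thus $n^2$ trial points are asymptotically no better than one. For fixed $p>1$, the gain of $p$ cuts is first guaranteed at $q=n^{2+(\sqrt p-1)^2+o(1)}$.

Earlier update rules, including deep and surrogate cuts (Todd, 1982; Goldfarb and Todd, 1982) and two-cut rules (Shor and Gershovich, 1979; Ech-Cherif and Ecker, 1984), exploit the cuts they are given. We know of no earlier unconditional guarantee for one round that improves on the central cut. Lower bounds for parallel convex optimization (Nemirovski, 1994; Bubeck et al., 2019) concern general algorithms running for far fewer than $n$ rounds and do not determine the gain. Methods that maintain a polytope (Vaidya, 1996) are faster than the ellipsoid method and lie outside our model. Geometrically, (1) solves a piercing problem. The corresponding problem for bodies of large volume is studied by Har-Peled and Jones (2020), whereas here the size of a body is that of its smallest enclosing ellipsoid.

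Section 2 defines the guaranteed gain. Section 3 presents the algorithm and proves (1), together with an extension to several rounds. Section 4 gives examples, and Section 5 concludes. The appendices contain the auxiliary lemmas and the cited tools.

## 2. PROBLEM FORMULATION

We consider the problem

$$
\text{Find } z\in\mathbb R^n\quad\text{s.t. } v_i(z,\theta)\le0\quad\forall\theta\in\Theta,\ i=1,\dots,m, \tag{2}
$$

where $n\ge2$ and each $v_i$ is measurable and convex in $z$. Its solution set is $\mathcal S$. Given a probability measure $\mathcal P$ on $\Theta$, a *probabilistic solution* with accuracy $\varepsilon$ is a point satisfying all $m$ constraints with probability at least $1-\varepsilon$.

By an affine change of variables, the current ellipsoid is the unit ball $B$. For a convex body $K\subseteq B$, let $\mathcal E(K)$ be the ellipsoid of minimum volume containing $K$, and put

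$$
\Gamma(K)\doteq\ln\frac{\mathrm{Vol}(B)}{\mathrm{Vol}(\mathcal E(K))}.
$$

We set $\Gamma(K)=\infty$ if $K$ has empty interior.

A *cut* at $x$ is a closed half space whose interior does not contain $x$. Suppose that every point of a finite *pattern* $X\subset\mathbb R^n$ receives a cut. By the separation theorem, the worst-case gain of the best update is

$$
\gamma(X)\doteq\inf\{\Gamma(K):K\subseteq B\text{ a convex body},\ X\cap\operatorname{int}K=\emptyset\}.
$$

Our problem is to evaluate

$$
W(n,q)\doteq\sup_{|X|\le q}\gamma(X).
$$

The central cut gives $\gamma(\{0\})\ge1/(2n)$ (Grötschel, Lovász, and Schrijver, 1988, Section 3.1).

We also allow $r$ rounds before the update. In each round the user chooses $q$ points, knowing all earlier cuts, and an adversary then chooses a cut at each point. Let $W_r(n,q)$ be the supremum of the values of $\Gamma(B\cap\text{all cuts})$ that the user can guarantee. Then $W_1=W$, and updating after every round shows that $W_r\ge rW$.

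For $q\ge2$ and $r\ln q<n$, define

$$
\Lambda_r\doteq\ln\frac{n}{r\ln q},\qquad
\tau_r\doteq\sqrt{\frac{\ln^+(rq/n^2)}{\Lambda_r}}. \tag{3}
$$

All limits are taken as $n\to\infty$, with $q\ge2$ and $r$ depending on $n$. We write $G$ for a standard Gaussian vector and $\Phi$ for the standard normal distribution function. For matrices, $o(1)$ refers to the operator norm.

## 3. RANDOMIZED ALGORITHM

Choose a pattern $X$, a number $0<g\le\gamma(X)$, an initial ellipsoid $\mathcal E_0$, a threshold $0<\mu<\mathrm{Vol}(\mathcal E_0)$, and $\varepsilon,\delta\in(0,1)$. Suppose $|X|\le q$, and set

$$
\bar\ell\doteq\left\lceil\frac1g\ln\frac{\mathrm{Vol}(\mathcal E_0)}{\mu}\right\rceil,\qquad
\bar\kappa\doteq\left\lceil\ln\frac{q\bar\ell}{\delta}\Big/\ln\frac1{1-\varepsilon}\right\rceil.
$$

The stopping rule follows Oishi (2007).

**Algorithm 1.**

1. Set $\ell:=0$.
2. If $\ell=\bar\ell$, stop and report infeasibility.
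3. Write $\mathcal E_\ell=z_\ell+Q_\ell^{1/2}B$ and form the trial points $z_\ell+Q_\ell^{1/2}X$.
4. Draw $\bar\kappa$ independent samples from $\mathcal P$. If a trial point satisfies all sampled constraints, output it and stop.
5. At each trial point $x$, select by a fixed rule a violated constraint $v_i(\cdot,\theta)$ and a subgradient $h$. Form the inequality $v_i(x,\theta)+h^{\mathrm T}(z-x)\le0$.
6. Let $K$ be the part of $\mathcal E_\ell$ satisfying these inequalities. If $K$ has empty interior, stop and report infeasibility. Otherwise set $\mathcal E_{\ell+1}:=\mathcal E(K)$, increase $\ell$ by one, and return to Step 2.

*Remark 1.* Computing $\mathcal E(K)$ is hard in general; see Mittal and Hanasusanto (2018). We do not claim that Step 6 runs in polynomial time. An upper bound on its gain applies to every cheaper enclosing rule as well.

We first establish such a bound.

**Theorem 2.** Assume either that

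(a) $r=1$ and $\ln q=o(n)$, or

(b) $r\le n^\omega$ and $q\le n^k$, for fixed $\omega<1$ and $k$.

Then

$$
W_r(n,q)\le(1+o(1))\frac{r(1+\tau_r)^2}{2n}. \tag{4}
$$

For large $n$, the adversary needs at most $n/2$ distinct half spaces. Their normals are mutually orthogonal, and every trial point lies strictly outside the half space it receives.

**Proof.** By passing to subsequences, we may assume in case (a) that $\ln q/\ln n\to\infty$, since a bounded ratio is covered by (b). Write $\Lambda=\Lambda_r$ and $\tau=\tau_r$, and note that $\Lambda\to\infty$. Fix $\eta\in(0,1/10)$ and put

$$
s\doteq\left\lfloor\frac n{6r}\right\rfloor,\quad
b_0\doteq\frac{1+\eta}{n},\quad
\sigma_1\doteq\frac{(1+\eta)b_0}{\sqrt{2(1-\eta)\Lambda}},\quad
b_1\doteq\sigma_1\sqrt{2\Lambda}\,(\tau+\eta).
$$

For a unit vector $e$, call $\{z:e^{\mathrm T}z\ge-b_0\}$ *shallow* and $\{z:e^{\mathrm T}z\ge b_1\}$ *deep*. In each round we exclude all trial points by one deep half space and at most $2s$ shallow ones. All normals, over all rounds, will be orthogonal. Their total number is at most $r(2s+1)\le n/2$.

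*Step 1: random half spaces.* Let $F$ be the orthogonal complement of the normals used in earlier rounds. Its dimension is $D\ge n/2$. Replace the trial points by their projections onto $F$, and draw a uniformly random orthonormal basis $f_1,\dots,f_D$ of $F$. Use $f_1$ as the deep normal and $f_2,\dots,f_{s+1}$ as shallow normals. A point *survives* if it lies in all these half spaces.

For a point $x$, put $\sigma(x)=\|x\|/\sqrt D$. Its coordinates are distributed as $\sigma(x)\sqrt D\,G/\|G\|$. The inequality $\|G\|\le(1+\eta)\sqrt D$ fails with probability at most $e^{-\eta^2D/2}=o(1/q)$.

Suppose that $\sigma(x)\ge\sigma_1$. If this inequality holds and $x$ survives, then $s$ specified coordinates of $G$ are at least $-\sqrt{2(1-\eta)\Lambda}$. For large $n$, that event has probability at most

$$
\exp\left(-se^{-(1-\eta/2)\Lambda}\right)
\le\exp\left(-\tfrac17e^{\eta\Lambda/2}\ln q\right)=o(1/q),
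$$

because $s\ge n/(7r)=e^\Lambda(\ln q)/7$. Hence, with probability $1-o(1)$, no such point survives.

For the remaining points, we use the spherical cap bound (Ball, 1997, Lemma 2.2)

$$
\Pr\{f_1^{\mathrm T}x\ge b_1\}\le\exp\left(-\frac{b_1^2}{2\sigma(x)^2}\right). \tag{5}
$$

The expected number of survivors among them is at most

$$
qe^{-(\tau+\eta)^2\Lambda}\le M\doteq\frac{n^2}{r}e^{-(2\eta\tau+\eta^2)\Lambda}.
$$

Thus at most $2M$ points survive, with probability at least $1/2-o(1)$.

In case (a), we have $(\tau\Lambda)^2=\Lambda\ln(q/n^2)$, and the ratio of this quantity to $\ln^2n$ tends to infinity. This is immediate when $\ln q>\sqrt n$, and otherwise follows from $\Lambda\ge\frac12\ln n$. Hence $M\to0$, and some basis leaves no survivor.

*Step 2: half spaces fitted to the survivors.* In case (b), we have $\Lambda\ge\frac12(1-\omega)\ln n$ for large $n$. Therefore $2M\le n^{2-\zeta}/r$ for a constant $\zeta>0$. Since $b_1\ge\eta/n$ and $q\le n^k$, (5) also shows that, with probability $1-o(1)$, every survivor satisfies

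$$
\sigma(x)>\frac1{n\ln n}. \tag{6}
$$

At least $n/4$ basis vectors are unused. Divide them evenly into $J=\lceil25\ln n\rceil$ blocks. The squared norm of the part of $G$ in a block is at least half the size of the block, except with probability $e^{-\Omega(n/\ln n)}$. So, with probability $1-o(1)$, every point satisfying (6) has a projection of squared norm $\Omega(1/(n\ln^3n))$ on every block. For large $n$, this is at least $Lb_0^2$, where $L=n/\ln^4n$.

Fix a basis with all these properties. Apply Lemma 6 (Appendix A) in each block in turn, to the projections of the points not yet excluded. Its hypothesis holds because $M=o(L^2)$. Each application excludes at least $1/12$ of these points by shallow half spaces. Since $n^2(11/12)^J<1$, no point remains. The number of additional normals is at most

$$
J\left(1+\frac{32M}{L}\right)=o(n/r),
$$

which is at most $s$ for large $n$. This completes the round. All estimates are uniform over the rounds and the trial points.

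*Step 3: the remaining body.* After the last round, extend the normals to an orthonormal basis of $\mathbb R^n$. Let $c$ be $b_0+b_1$ times the sum of the $r$ deep normals. Then

$$
\|c\|^2=r(b_0+b_1)^2\le(1+O(\eta))\frac{r(1+\tau)^2}{n^2}.
$$

This tends to zero, since $r\le n$ and $r\tau^2\le r(\ln q)/\Lambda=o(n)$.

By Lemma 7, for large $n$ there is a simplex $\Delta\subseteq B$ on which $z_j\ge c_j-b_0$ for every coordinate $j$, and for which

$$
\Gamma(\Delta)\le(1+o(1))\,n\|c\|^2/2.
$$

This simplex lies in every deep and shallow half space that was used. Letting $\eta\to0$ proves (4). □

The proof explains the threshold $n^2$. The adversary has order $n$ shallow half spaces that cost it almost nothing, and it can fit each of them to exclude $n^{1-o(1)}$ trial points. We next show that, for one round, no adversary does asymptotically better.

**Theorem 3.** If $\ln q=o(n)$, then

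$$
W(n,q)\ge(1-o(1))\frac{(1+\tau_1)^2}{2n}.
$$

**Proof.** The facts (F1)–(F4) used below are stated in Appendix B. Write $\Lambda=\Lambda_1$ and $\tau=\tau_1$. Fix $\eta\in(0,1/10)$ and put

$$
t\doteq(1-4\eta)\tau,\qquad g\doteq\frac{(1-\eta+t)^2}{2n}.
$$

Note that $g\to0$. It suffices to show that $W(n,q)\ge g$ for large $n$. If $\tau\le\eta$, the pattern $\{0\}$ does this, so assume $\tau>\eta$.

Put $R=q/n^2$, so that $\ln R=\tau^2\Lambda$. Then $R\to\infty$ and $\ln q=O(\ln R)$. This is clear if $\ln q>\sqrt n$, and otherwise follows from $\ln R\ge\frac12\eta^2\ln n$. Define $\sigma$ by

$$
\sigma^{-2}=2(1+5\eta)\Lambda,
$$

and let $\nu$ be the law of $\sigma G/n$. These choices give

$$
\frac{t^2}{2\sigma^2}\le(1-3\eta)\ln R. \tag{7}
$$

We will exhibit a family $\mathcal F$ of VC dimension at most $n^2R^{o(1)}$ with the following property:

$$
\Gamma(K)\le g\ \Longrightarrow\
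\operatorname{int}K\text{ contains some }P\in\mathcal F\text{ with }\nu(P)\ge R^{-(1-\eta)}. \tag{8}
$$

By (F2), one set of at most $n^2R^{1-\eta+o(1)}\le q$ points then meets the interior of every such $K$, which proves the theorem. All estimates below are uniform in $K$.

*Step 1: position of the enclosing ellipsoid.* Let $K\subseteq B$ satisfy $\Gamma(K)\le g$, and write $\mathcal E(K)=c+Q^{1/2}B$. Let $u$ be the random vector in (F1). Since $c+Q^{1/2}u\in B$, we have $\|c\|^2+\operatorname{tr}Q/n\le1$. Together with $-\ln\det Q\le2g$, this gives

$$
n\|c\|^2+\sum_{i=1}^n(d_i-1-\ln d_i)\le2g,
$$

where the $d_i$ are the eigenvalues of $Q$. Every summand is nonnegative. Consequently,

$$
n\|c\|\le1-\eta+t,\qquad\sum_i(d_i-1)^2=o(1). \tag{9}
$$

*Step 2: the range $\ln q\le\sqrt n$.* Take the $N=\lceil n\ln^2n\rceil$ vectors $u_i$ and weights $p_i$ of Lemma 8. Set

$$
y_i=Q^{1/2}u_i,\qquad S=n\sum_ip_iy_iy_i^{\mathrm T},\qquad a_i=S^{-1}y_i.
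$$

By (9), $S=I+o(1)$. Hence $\|a_i\|=1+o(1)$ and $\sum_ia_ia_i^{\mathrm T}\preceq(2N/n)I$.

Since $\sum_ip_iy_i=0$, every $x\in\mathbb R^n$ satisfies

$$
x=\sum_ip_i\left(1+na_i^{\mathrm T}(x-c)\right)(c+y_i),
$$

and the coefficients sum to one. As $c+y_i\in K$, it follows that

$$
P\doteq\{x:n|a_i^{\mathrm T}(x-c)|<1,\ i=1,\dots,N\}\subseteq\operatorname{int}K.
$$

Let $\mathcal F$ consist of the intersections of $2N$ open half spaces. By (F3), its VC dimension is $O(n^2\ln^3n)=n^2R^{o(1)}$.

To estimate $\nu(P)$, use (9) to write $nc=w+w'$ with $\|w\|\le1-\eta$ and $\|w'\|\le t$. Define the symmetric set

$$
A\doteq\{y:|a_i^{\mathrm T}y|<1-|a_i^{\mathrm T}w|,\ i=1,\dots,N\}.
$$

If $\sigma G-w'\in A$, then $\sigma G/n\in P$. Thus (F4) gives

$$
\nu(P)\ge e^{-t^2/(2\sigma^2)}\prod_{i=1}^N
\Pr\{\sigma|a_i^{\mathrm T}G|<1-|a_i^{\mathrm T}w|\}. \tag{10}
$$

We bound the factors using $2(1-\Phi(x))\le e^{-x^2/2}$ for $x\ge0$, and $\Lambda\ge\frac12\ln n$.

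At most $2N/(n\eta^2)=O(\ln^2n)$ indices have $|a_i^{\mathrm T}w|>\eta$. For these, $1-|a_i^{\mathrm T}w|\ge\eta/2$ when $n$ is large. Each of their factors is at least $1-e^{-\eta^2\Lambda/4}$, so their product tends to one.

Every other factor is at least $1-e^{-(1+\eta)\Lambda}$, because $(1-\eta)^2(1+5\eta)\ge1+2\eta$. The product of these factors is at least

$$
\exp\left(-2Ne^{-(1+\eta)\Lambda}\right)
=\exp\left(-O(e^{-\eta\Lambda}\ln^2n)\ln q\right)=R^{-o(1)}.
$$

Now (7) and (10) yield $\nu(P)\ge R^{-1+3\eta-o(1)}$, which proves (8) in this range.

*Step 3: the range $\ln q>\sqrt n$.* Here $\tau\to\infty$, and every fixed power of $n$ is $R^{o(1)}$. By (F3), we may take for $\mathcal F$ the polytopes with at most $n(n+3)/2$ vertices.

Let $K_0$ be the convex hull of the values of $u$, and let $P_0=c+Q^{1/2}K_0\subseteq K$. Let $\nu_Q$ be the law of $\sigma Q^{1/2}G/n$. Then

$$
\nu_Q(P_0)=\Pr\{G+a\in(n/\sigma)K_0\},\qquad a\doteq-(n/\sigma)Q^{-1/2}c.
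$$

By (7) and (9), $\|a\|^2/2\le(1-3\eta+o(1))\ln R$.

Apply Lemma 9 with $\lambda=\sqrt{2(1+\eta)\Lambda}$. For large $n$ we have $(\lambda+1)(n+1)\le n/\sigma$, and

$$
\Phi(\lambda)^{n+1}\ge\exp\left(-(n+1)e^{-(1+\eta)\Lambda}\right)=R^{-o(1)}.
$$

Since $0\in K_0$ and $\ln R=o(n)$, we obtain $\nu_Q(P_0)\ge R^{-1+3\eta-o(1)}$.

It remains to replace $\nu_Q$ by $\nu$. For $p=1/\eta$, Gaussian integration and (9) give

$$
\int\left(\frac{d\nu_Q}{d\nu}\right)^pd\nu
=\prod_id_i^{-(p-1)/2}\left(p-(p-1)d_i\right)^{-1/2}=1+o(1),
$$

because the logarithm of the $i$-th factor is $O((d_i-1)^2)$. Hölder's inequality now gives $\nu_Q(P_0)\le2\nu(P_0)^{1-\eta}$. Therefore $\nu(P_0)\ge R^{-1+2\eta-o(1)}$.

A sufficiently slight contraction of $P_0$ about its interior point $c$ lies in $\operatorname{int}K$ and retains half of this measure. This proves (8). □

Combining the two theorems, we obtain the following.

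**Corollary 4.**

(1) Formula (1) holds whenever $q\ge2$ and $\ln q=o(n)$. In particular, for fixed $k>0$,

$$
\lim_{n\to\infty}2nW(n,\lceil n^k\rceil)=\left(1+\sqrt{\max\{k-2,0\}}\right)^2.
$$

(2) If $r\le n^\omega$ with $\omega<1$ fixed, and $rq\le n^2$, then $W_r(n,q)=(1+o(1))\,r/(2n)$.

(3) If $r=n^{o(1)}$ and $q\le n^k$ with $k$ fixed, then $W_r(n,q)=(1+o(1))\,rW(n,q)$.

**Proof.** The first statement is immediate. In the second, $\tau_r=0$. In the third, $\tau_r=\tau_1+o(1)$. In both, Theorem 2 matches the bound $W_r\ge rW$. □

In these ranges, postponing the update until several rounds have been collected gives no asymptotic advantage. We now return to the robust feasibility problem.

**Theorem 5.**

(1) Algorithm 1 makes at most $\bar\ell$ updates and draws at most $\bar\kappa\bar\ell$ samples.

(2) With probability at most $\delta$, it outputs a point that is not a probabilistic solution with accuracy $\varepsilon$.

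(3) If it reports infeasibility, then $\mathrm{Vol}(\mathcal S\cap\mathcal E_0)\le\mu$.

(4) Let $\ln q=o(n)$. Some pattern permits $g=(1-o(1))(1+\tau_1)^2/(2n)$. Conversely, for every pattern there is a possibly infeasible instance of (2), with finite $\Theta$ and $m\le n$ affine constraints, on which the following has positive probability: all $\bar\ell$ updates occur, and each gains at most $(1+o(1))(1+\tau_1)^2/(2n)$.

**Proof.** The first statement follows from Steps 2 and 4.

The trial points of an iteration are fixed before its samples are drawn. A point that is not a probabilistic solution therefore passes Step 4 with conditional probability at most $(1-\varepsilon)^{\bar\kappa}\le\delta/(q\bar\ell)$. A union bound proves the second statement.

Every inequality in Step 5 holds on $\mathcal S$ and fails at its trial point. Hence $\mathcal S\cap\mathcal E_0$ is retained, and each update gains at least $g$. This proves the third statement.

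The first half of the fourth statement is Theorem 3. For the converse, let $\mathcal P$ be uniform on $\Theta=\{0,\dots,\bar\ell-1\}$. Consider the run in which every sample of iteration $\ell$ equals $\ell$. Recursively along this run, let the constraints for $\theta=\ell$ be the half spaces that Theorem 2 assigns to the trial points of $\mathcal E_\ell$. This run has positive probability, and (4) bounds each of its gains. □

## 4. EXAMPLES

We first compare (1) with the update of Wada and Fujisaki (2008). With $p$ admissible cuts, its gain is

$$
\frac p2\ln(1+2\alpha)-\frac n2\ln\left(1+\frac{p\alpha^2}{1+2\alpha}\right),
$$

where $\alpha$ is the positive root of $(n-p)\alpha^2+(n-2)\alpha=1$. For fixed $p$, we have $n\alpha\to1$, so the gain is $(1+o(1))p/(2n)$.

By Corollary 4 and monotonicity in $q$, the least number of trial points that guarantees this gain for $p>1$ is $n^{k+o(1)}$, where $k=2+(\sqrt p-1)^2$. Table 1 lists some values. They are limits, and our estimates do not make them accurate for small $n$.

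*Table 1. Exponent of the number of trial points needed for speed-up $p$*

| $p$ | 2 | 3 | 4 | 9 | 16 |
|---|---|---|---|---|---|
| $k$ | $5-2\sqrt2\approx2.17$ | $6-2\sqrt3\approx2.54$ | 3 | 6 | 11 |

Next, consider testing the center and any fixed number of points on each principal axis. This pattern has $O(n)$ points, so its worst-case speed-up tends to one, wherever those points are placed. Complete knowledge of the sampled constraints does not change this conclusion, because the simplex in the proof of Theorem 2 satisfies all of them.

Finally, for $q=\lceil\exp(n^\beta)\rceil$ with fixed $0<\beta<1$, the speed-up is asymptotic to $n^\beta/((1-\beta)\ln n)$. A gain bounded away from zero requires exponentially many trial points.

## 5. CONCLUSION

We have determined, asymptotically and for every subexponential number of trial points, the worst-case gain of the best one-shot ellipsoid update. The central cut remains asymptotically optimal up to $n^{2+o(1)}$ points. For $k>2$, the speed-up from $n^k$ points is $(1+\sqrt{k-2})^2$ in the limit.

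We have not shown that this speed-up can be attained in polynomial time. Our adversary also chooses its cuts after seeing all points of a round. The gain of a random pattern against an oracle fixed in advance is a separate question.

## Appendix A. COMPLEMENTS TO THEOREM 2

**Lemma 6.** Let $b>0$ and $L\ge8$. Let $y_1,\dots,y_N$ satisfy $\|y_j\|^2\ge Lb^2$, and suppose that $1+16N/L\le L/2$. Then their span contains at most $1+16N/L$ orthonormal vectors $e_i$ such that at least $N/12$ indices $j$ satisfy $e_i^{\mathrm T}y_j<-b$ for some $i$.

**Proof.** Choose the $e_i$ successively. Call $y_j$ *met* if $|e_i^{\mathrm T}y_j|>b$ for some chosen $e_i$, and stop when at least $N/6$ vectors are met.

While at most $L/2$ directions have been chosen, each unmet vector has a component of squared norm at least $Lb^2/2$ orthogonal to them. Take a group of $\lfloor L/8\rfloor$ unmet vectors, or all of them if there are fewer. Their components span a space of dimension $d\le L/8$.

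Let $e$ be uniform on the unit sphere of this space. For one of these components $y$, the variable $Z=(e^{\mathrm T}y)^2$ satisfies

$$
\mathbb EZ=\|y\|^2/d\ge4b^2,\qquad\mathbb EZ^2\le3(\mathbb EZ)^2.
$$

The Paley–Zygmund inequality gives $\Pr\{Z>b^2\}\ge3/16$. Hence some $e$ meets at least one sixth of the group. Choose it as the next direction.

If the group contained all unmet vectors, the process stops. Otherwise at least $L/96$ new vectors are met. Fewer than $16N/L$ directions therefore precede any step, which justifies the construction and bounds its length.

Finally, one of the two systems $\{e_i\}$ and $\{-e_i\}$ gives the required inequality for at least half of the met vectors. □

**Lemma 7.** Let $\beta_n=(\sqrt{n+1}+1)/n^{3/2}$, so that $n\beta_n\to1$. For every orthonormal coordinate system and every $c$ with $\|c\|\le1/2$, there is a simplex $\Delta\subseteq B$ such that

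$$
z_j\ge c_j-(1+\|c\|)\beta_n\quad(z\in\Delta,\ 1\le j\le n),
\qquad
\Gamma(\Delta)\le(1+\|c\|)\frac{n\|c\|^2}{2}.
$$

**Proof.** Let $e_1,\dots,e_n$ be the coordinate vectors, and let $\mathbf 1$ be their sum. The vectors

$$
w_0=n^{-1/2}\mathbf 1,\qquad w_i=\sqrt{1+1/n}\;e_i-\beta_n\mathbf 1\quad(1\le i\le n)
$$

have unit length and pairwise inner products $-1/n$. They are the vertices of a regular simplex $T$ with $\mathcal E(T)=B$. They satisfy $\sum_iw_i=0$ and $\sum_iw_iw_i^{\mathrm T}=(1+1/n)I$, and all their coordinates are at least $-\beta_n$.

Choose $R_i>0$ with $\|c+R_iw_i\|=1$, and let $\Delta$ have the vertices $c+R_iw_i$. Since $R_i\le1+\|c\|$, the coordinate bounds hold.

Decompose $\Delta$ into the cones from $c$ over its facets. The arithmetic–geometric mean inequality gives

$$
\frac{\mathrm{Vol}(\Delta)}{\mathrm{Vol}(T)}
=\frac1{n+1}\sum_i\prod_{j\ne i}R_j
\ge\Big(\prod_jR_j\Big)^{n/(n+1)}.
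$$

By affine invariance, the left side equals $e^{-\Gamma(\Delta)}$.

Put $\rho=(1-\|c\|^2)^{1/2}$ and $h_i=c^{\mathrm T}w_i$. Solving for $R_i$ gives $\ln R_i=\ln\rho-\operatorname{arsinh}(h_i/\rho)$. We have $\sum_ih_i=0$ and $\sum_i|h_i|^3\le(1+1/n)\|c\|^3$. Since $|\operatorname{arsinh}x-x|\le|x|^3/6$, it follows that

$$
\Gamma(\Delta)\le-n\ln\rho+\frac{\|c\|^3}{6\rho^3}
\le(1+\|c\|)\frac{n\|c\|^2}{2}.
$$

The last step uses $-2\ln\rho\le\|c\|^2/\rho^2$, $\|c\|\le1/2$, and $n\ge2$. □

## Appendix B. COMPLEMENTS TO THEOREM 3

We use the following known results.

**(F1)** (John, 1948.) If $\mathcal E(K)=c+Q^{1/2}B$, there is a random unit vector $u$, taking at most $n(n+3)/2$ values, such that $c+Q^{1/2}u\in K$, $\mathbb Eu=0$, and $\mathbb Euu^{\mathrm T}=I/n$.

**(F2)** (Haussler and Welzl, 1987; Matoušek, 2002, Theorem 10.2.4.) Let $\nu$ be a probability measure, let $\mathcal F$ be a family of measurable sets of VC dimension at most $d$, and let $0<p\le1/2$. Some set of $O(dp^{-1}\ln p^{-1})$ points meets every member of $\mathcal F$ of measure at least $p$.

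**(F3)** For $n,N\ge3$, intersections of $N$ half spaces in $\mathbb R^n$ have VC dimension $O(nN\ln N)$ (Blumer et al., 1989). Polytopes with at most $N$ vertices have VC dimension at most $8n^2N\log_2N$ (Kupavskii, 2020).

**(F4)** A centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures (Šidák, 1967). Also, for a symmetric measurable set $A$,

$$
\Pr\{\sigma G-w\in A\}\ge e^{-\|w\|^2/(2\sigma^2)}\Pr\{\sigma G\in A\}.
$$

The latter follows by averaging the shifted density at $y$ and $-y$.

The next lemma thins out the contact points while keeping their mean exactly zero. Its proof combines Rudelson's (1999) theorem with the $L_1$ sampling argument of Talagrand (1990).

**Lemma 8.** Let $u$ be as in (F1), and let $N=\lceil n\ln^2n\rceil$. For large $n$, there are values $u_1,\dots,u_N$ of $u$ and weights $p_i=(1+o(1))/N$ such that

$$
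\sum_ip_i=1,\qquad\sum_ip_iu_i=0,\qquad n\sum_ip_iu_iu_i^{\mathrm T}=I+o(1).
$$

The error bounds depend only on $n$.

**Proof.** Draw independent copies $u_i$ of $u$. Rudelson's theorem, applied to the isotropic vector $\sqrt n\,u$, gives

$$
\mathbb E\Big\|\frac nN\sum_iu_iu_i^{\mathrm T}-I\Big\|
=O\left(\sqrt{n\ln N/N}\right)=o(1). \tag{B.1}
$$

Let $U$ be the set of values of $u$, and let $H=\{h:\mathbb E|h^{\mathrm T}u|=1\}$. For $h\in H$, we have $\mathbb E(h^{\mathrm T}u)_+=1/2$. Moreover, for every $y$,

$$
|h^{\mathrm T}y|=n\left|\mathbb E(h^{\mathrm T}u)(u^{\mathrm T}y)\right|
\le n\max_{v\in U}|v^{\mathrm T}y|.
$$

Let $\epsilon_i$ be independent random signs. Apply symmetrization, and then the contraction principle for the 1-Lipschitz function $x_+$ (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Each costs a factor two, so

$$
\mathbb E\sup_{h\in H}\Big|\frac1N\sum_i(h^{\mathrm T}u_i)_+-\frac12\Big|
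\le\frac{4n}{N}\,\mathbb E\max_{v\in U}\Big|\sum_i\epsilon_iv^{\mathrm T}u_i\Big|. \tag{B.2}
$$

Each sum on the right has independent centered terms bounded by one, with total variance $N/n$. Since $|U|\le n^2$, Bernstein's inequality bounds the expected maximum by $O(\sqrt{(N/n)\ln n}+\ln n)$. Thus (B.2) is $o(1)$.

Fix a sample for which the errors in (B.1) and (B.2) are both $o(1)$. Applying the second estimate to $h$ and $-h$, and using homogeneity, we obtain

$$
\Big|\sum_ih^{\mathrm T}u_i\Big|\le\xi\sum_i|h^{\mathrm T}u_i|
\qquad\text{for all }h\in\mathbb R^n,
$$

with $\xi=o(1)$. The right side is the support function of $\{\sum_it_iu_i:|t_i|\le\xi\}$. Hence $\sum_iu_i=\sum_it_iu_i$ for some $|t_i|\le\xi$. Take $p_i$ proportional to $1-t_i$. □

The last lemma is a shifted form of the lifting argument of Barthe (1998b).

**Lemma 9.** Let $u$ be as in (F1), and let $K_0$ be the convex hull of its values. For $\lambda>0$ and $a\in\mathbb R^n$,

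$$
\Pr\{G+a\in(\lambda+1)(n+1)K_0\}
\ge\Phi(\lambda)^{n+1}e^{-\|a\|^2/2}-e^{-n/2}.
$$

**Proof.** Let $u$ take the value $u_i$ with probability $p_i>0$. Put

$$
\hat u_i=\frac{(\sqrt n\,u_i,1)}{\sqrt{n+1}},\qquad c_i=(n+1)p_i.
$$

These unit vectors satisfy $\sum_ic_i\hat u_i\hat u_i^{\mathrm T}=I$ in $\mathbb R^{n+1}$. For such a system, the reverse Brascamp–Lieb inequality (Barthe, 1998a) states the following. If nonnegative integrable functions satisfy

$$
F\Big(\sum_ic_is_i\hat u_i\Big)\ge\prod_if_i(s_i)^{c_i}\quad\text{for all real }s_i,
$$

then $\int F\ge\prod_i(\int f_i)^{c_i}$.

Let $C$ be the cone generated by the $\hat u_i$. Put $\hat a=(a,\lambda\sqrt{n+1})$ and $t_i=\hat a^{\mathrm T}\hat u_i$, and take

$$
f_i(s)=e^{-s^2/2}\,\mathbb 1\{s\ge-t_i\},\qquad
F(x)=e^{-\|x\|^2/2}\,\mathbb 1\{x+\hat a\in C\}.
$$

For $x=\sum_ic_is_i\hat u_i$, we have $x+\hat a=\sum_ic_i(s_i+t_i)\hat u_i$. The Cauchy–Schwarz inequality also gives $\|x\|^2\le\sum_ic_is_i^2$. The hypothesis therefore holds, and a standard Gaussian vector $\hat G$ in $\mathbb R^{n+1}$ satisfies

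$$
\Pr\{\hat G+\hat a\in C\}\ge\prod_i\Phi(t_i)^{c_i}.
$$

The function $e^{t^2/2}\Phi(t)$ is a Laplace transform and hence log-convex. Thus $(\ln\Phi)''\ge-1$. Since

$$
\sum_ic_i=n+1,\qquad\sum_ic_i(t_i-\lambda)=0,\qquad\sum_ic_i(t_i-\lambda)^2=\|a\|^2,
$$

Taylor's formula bounds the product below by $\Phi(\lambda)^{n+1}e^{-\|a\|^2/2}$.

Finally, $(y,h)\in C$ implies $h\ge0$ and $y\in\sqrt n\,hK_0$. The last coordinate of $\hat G+\hat a$ exceeds $(\lambda+1)\sqrt{n+1}$ with probability at most $e^{-n/2}$. As $0\in K_0$, the claim follows. □
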